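\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ay}{\alpha^{\rm sus}}
\newcommand{\ax}{\alpha^{\rm resil}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\FI}{{\rm FI}}
\newcommand{\MI}{{\rm MI}}
\newcommand{\UR}{{\rm UR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dist}{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf Security Against Mobile Impersonation Attacks Beyond Ring Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who impersonates a neighbor of $k$ agents in a graphical coordination game can steer log-linear learning to an inefficient equilibrium. Brown, Borowski, and Marden showed that on a ring of $n$ agents, a mobile adversary is as effective with $k=3$ as with $k=n-1$. We extend this result beyond rings. On every connected graph, once $k$ is a large enough multiple of the cutwidth, the susceptibility lies, up to any prescribed relative error, between two explicit ratios whose numerators differ by one. For trees and regular graphs this determines it asymptotically as $k$ outgrows the cutwidth. On connected vertex-transitive graphs, the susceptibility is exactly $(n-1)/|E|$ whenever $k<n$ and $k$ exceeds a (very large) function of the cutwidth alone. On large square tori, $k=9$ is asymptotically as effective as $k=n$. Finally, the susceptibility of a connected $d$-regular graph to a uniformly random adversary with $1\le k<n$ is exactly $1/d$.
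\end{abstract}

\section{Introduction}

Agents in a distributed system act on what they observe of their neighbors. An attacker who can pass for a neighbor can therefore bias their decisions, and an attacker who can also move may spend a small budget wherever it matters most at the moment. A system operator would like to know how large this budget must be before the whole network is at risk.

We address this question for graphical coordination games. The agents $N=\{1,\dots,n\}$ are the nodes of a graph $G=(N,E)$, and each selects a convention $x$ or $y$. Every edge carries the game
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{x}&\multicolumn{1}{c}{y}\\ \cline{2-3}
x&1+\alpha,\ 1+\alpha&0,\ 0\\ \cline{2-3}
y&0,\ 0&1,\ 1\\ \cline{2-3}
\end{array}
\]
with \emph{payoff gain} $\alpha>0$, and an agent's utility is the sum of its payoffs over its edges. Left alone, log-linear learning selects the efficient consensus $\vec x$ \cite{Blume}. The adversary prefers the other consensus $\vec y$, and at each time it appears to $k$ agents as an extra neighbor playing $y$. The \emph{susceptibility} of $G$ is the supremum of the payoff gains that the adversary can overcome.

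This model is due to Brown, Borowski, and Marden \cite{BBM}, who distinguish three adversaries:
\begin{itemize}
\item \emph{Fixed intelligent} (FI): the $k$ targets are chosen once.
\item \emph{Uniformly random} (UR): the targets are redrawn at random at every step.
\item \emph{Mobile intelligent} (MI): the targets depend on the current joint action.
\end{itemize}
Their theorem on mobile adversaries gives the susceptibility of a ring as $k/(k+1)$ for $k\le2$, as $(n-1)/n$ for $3\le k\le n-1$, and as $1$ for $k=n$. They obtain the value $1/2$ for a random adversary with $k<n$ on a ring, and they propose trees and regular graphs for further study.

Paarporn et al.\ \cite{Paarporn} later considered adversaries who influence a fixed fraction of the agents in order to reduce welfare. Their results for informed dynamic adversaries concern rings. For uninformed adversaries they also treat rings in which each agent is joined to its $2r$ nearest agents, taking a worst case over a class of policies. Como, Durand, and Fagnani \cite{Como} study a different intervention on general networks, in which the actions of a set of agents are forced. We know of no earlier determination of the susceptibility to a mobile adversary of small capability outside rings.

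Our main graph parameter is the cutwidth. Montanari and Saberi \cite{MS} used a tilted cutwidth to describe the speed of uncontrolled log-linear learning. Closer to our problem, Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT} showed that on a bounded-degree graph, a curing budget of the order of the cutwidth, and of order at least $\log n$, ends an epidemic quickly. We borrow their idea of following an ordering with small cuts and restarting after a large excursion. Our adversary, however, cannot concentrate its budget: it shifts each agent's utility by at most $1$. Each time an uninfluenced agent deviates, the adversary may lose one unit of potential, and the main work is to bound these losses.

Our results are bounds for mobile adversaries on all connected graphs, an exact value on vertex-transitive graphs when $k$ is large in terms of the cutwidth, an asymptotic value on square tori for $k\ge9$, and the exact threshold for random adversaries on regular graphs.

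\section{Model}

\subsection{Model of agent behavior}

Throughout, $G$ is simple and connected and $n\ge2$. We identify a joint action with the set $T\subseteq N$ of agents playing $x$, so that $\vec y=\emptyset$ and $\vec x=N$. Let $e(T)$ be the number of edges inside $T$, let the \emph{cut} $c(T)$ be the number of edges leaving $T$, and put
\[
m(T)=|T|+c(T).
\]
A \emph{chain} is a sequence of sets, each obtained from the previous one by adding one agent. The \emph{cutwidth} $w$ is the least number such that some chain from $\emptyset$ to $N$ has all its cuts at most $w$.

Under log-linear learning with parameter $\beta>0$, one uniformly chosen agent revises at each step. It selects each action with probability proportional to $\exp(\beta\cdot\text{utility})$.

\subsection{Model of adversarial influence}

At time $t$, an adversary of \emph{capability} $k\in\{1,\dots,n\}$ influences a set $S(t)$ of $k$ agents. Each of them gains an additional utility of $1$ from playing $y$. A policy of type $\FI(k)$ keeps $S(t)$ constant. The policy $\UR(k)$ draws $S(t)$ uniformly and independently over time. A policy of type $\MI(k)$ sets $S(t)=S(T(t))$ for a map $S$ that may depend on $G$ and $\alpha$, but not on $\beta$.

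\subsection{Resilience metrics}

Each policy yields an irreducible Markov chain with stationary distribution $\pi_\beta$. A state is \emph{strictly stochastically stable} if its probability under $\pi_\beta$ tends to $1$ as $\beta\to\infty$. Following \cite{BBM}, the game $(G,\alpha)$ is \emph{susceptible} to a type if some policy of that type makes $\vec y$ strictly stochastically stable. It is \emph{resilient} if $\vec x$ is strictly stochastically stable under every such policy. We write $\ay$ for the supremum of the susceptible values of $\alpha$, and $\ax$ for the infimum of the resilient ones.

Our bounds involve the quantities
\[
\alo=\min_{T:\,e(T)>0}\frac{m(T)-1}{e(T)},\qquad
\ahi=\min_{T:\,e(T)>0}\frac{m(T)}{e(T)},\qquad
\rho=\max_{T\ne\emptyset}\frac{e(T)}{|T|}.
\]
On a ring, $\alo=(n-1)/n$ and $\ahi=1$. These are the two values in the theorem of \cite{BBM} for $k\ge3$.

\subsection{Summary of results}

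In the following table, $s$ is an integer.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
Graph&Adversary&Susceptibility&Result\\ \hline
$d$-regular&UR, $1\le k<n$&$1/d$&Theorem~\ref{t:ur}\\
arbitrary&MI, $k\ge10s^{s+1}w$, $s\ge7$&between $(1-6/s)\alo$ and $\ahi$&Theorem~\ref{t:gen}\\
tree or regular&MI, $k\ge6s^2w$, $s\ge3$&between $(1-2/s)n/|E|$ and $n/|E|$&Corollary~\ref{c:bal}\\
vertex-transitive&MI, $k_0(w)\le k<n$&$(n-1)/|E|$&Theorem~\ref{t:vt}\\
$L\times L$ torus, $L>40$&MI, $k\ge9$&between $1/2-20/L$ and $1/2$&Theorem~\ref{t:torus}
\end{tabular}
\end{center}

\section{Uniformly random adversarial influence}

We begin with the least informed adversary. On a regular graph, its threshold depends on nothing but the degree.

\begin{theorem}\label{t:ur}
Let $G$ be connected and $d$-regular, and let $1\le k\le n-1$. Then
\[
\ay(G,\UR(k))=\ax(G,\UR(k))=\frac1d,\qquad
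\frac1d\le\ay(G,\MI(k))\le\frac2d .
\]
\end{theorem}

The proof is in Appendix~\ref{a:ur}. The case $d=2$ recovers the ring value of \cite{BBM}. On a regular graph, a single mobile impersonator thus attains at least half of the threshold $2/d$ obtained by influencing everyone. We next ask what capability secures the other half.

\section{Mobile intelligent adversarial influence}

\subsection{General graphs}

\begin{theorem}\label{t:gen}
Let $G$ be a connected graph of cutwidth $w$, and let $1\le k\le n$.
\begin{enumerate}
\item We have $\ay(G,\MI(k))\le\ahi$, with equality for $k=n$. If every orbit of the automorphism group of $G$ has more than $k$ agents, then $\ay(G,\MI(k))\le\alo$.
\item If $s\ge7$ is an integer and $k\ge10s^{s+1}w$, then
\[
\ay(G,\MI(k))\ge(1-6/s)\,\alo .
\]
\item If $s\ge3$ is an integer and $k\ge6s^2w$, then
\[
\ay(G,\MI(k))\ge(1-2/s)/\rho .
\]
\end{enumerate}
\end{theorem}

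The proof is in Appendix~\ref{a:gen}. Part 2 says that, up to a small relative error, limited capability costs the adversary at most one unit in the numerator of $\ahi$. Intuitively, this unit pays for the first deviation from $\vec y$, whose location cannot be foreseen. Trees and regular graphs have $\rho=|E|/n$, and $\ahi\le n/|E|$ always holds, so parts 1 and 3 give the following.

\begin{corollary}\label{c:bal}
Let $G$ be a tree or a connected regular graph. If $s\ge3$ is an integer and $6s^2w\le k\le n$, then
\[
\Big(1-\frac2s\Big)\frac{n}{|E|}\le\ay(G,\MI(k))\le\frac n{|E|}.
\]
\end{corollary}

For example, trees of bounded degree have $w=O(\log n)$, as one sees by splitting recursively at a centroid. Their susceptibility therefore tends to $1$ whenever $k/\log n\to\infty$. A fixed adversary achieves at most $k/|E|$ \cite{BBM}.

The linear dependence on $w$ in Theorem~\ref{t:gen} cannot be reduced in general, even among trees.

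\begin{proposition}\label{p:star}
The star with $2w$ leaves has cutwidth $w$ and $\alo=1$. If $k<w$, it is susceptible to $\MI(k)$ only when $\alpha(1+\alpha)<1+4/w$. Its susceptibility is then at most $(\sqrt5-1)/2+O(1/w)$.
\end{proposition}

\subsection{Exact susceptibilities for vertex-transitive graphs}

When the automorphism group has a single orbit, the error term can be removed.

\begin{theorem}\label{t:vt}
There is a function $k_0$ such that every connected vertex-transitive graph $G$ with $n\ge3$ and cutwidth $w$ satisfies
\[
\ay(G,\MI(k))=
\begin{cases}
(n-1)/|E|&\text{if }k_0(w)\le k\le n-1,\\
n/|E|&\text{if }k=n.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{a:vt}. The saturation found on rings thus occurs, at a capability independent of $n$, in every vertex-transitive family of bounded cutwidth. Examples are the Cartesian products of a ring with a fixed connected vertex-transitive graph, and the $2r$-regular rings of \cite{Paarporn} for fixed $r$, where the value is $(n-1)/(rn)$. The function $k_0$ produced by our proof is of tower type. For ordinary rings the method gives $k=3$ directly; see the example after Lemma~\ref{l:cert}.\footnote{For rings with $3\le k<n$, the upper bound in \cite{BBM} is derived from $\ay(G,\MI(n-1))\le\ay(G,\FI(n-1))$, whereas the inclusion of policy classes invoked there gives the opposite inequality. Part 1 of Theorem~\ref{t:gen} supplies a proof of that upper bound.}

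\subsection{Asymptotic susceptibility for square tori}

Particular graphs can be far more vulnerable than their cutwidth suggests. The $L\times L$ torus is the nearest-neighbor graph on $\mathbb Z_L^2$, and its cutwidth is of order $L$.

\begin{theorem}\label{t:torus}
Let $G$ be the $L\times L$ torus with $L>40$, and let $9\le k\le n$. Then
\[
\frac12-\frac{20}L\le\ay(G,\MI(k))\le\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{a:torus}. With $k=9$ and $L\to\infty$, the susceptibilities to fixed, random, and mobile adversaries therefore tend to $0$, $1/4$, and $1/2$, respectively.

\section{Summary and future work}

The strength of a small mobile adversary is not peculiar to rings. It persists on graphs of small cutwidth, exactly so in the vertex-transitive case, and it also appears on square tori. Several questions remain. We have not determined the values for $\MI(1)$ and $\MI(2)$ beyond rings, or where the susceptibility of an arbitrary graph falls between $\alo$ and $\ahi$. We also do not know whether $k_0$ can be taken polynomial, or how far the constant $9$ can be lowered.

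\appendix

\subsection{Log-linear learning as a controlled Markov process}

Write $[z]_+=\max\{z,0\}$, $T+i=T\cup\{i\}$, and $T-i=T\setminus\{i\}$. Let $d_i$ be the degree of $i$, and let $d(A,B)$ count the edges between disjoint sets $A$ and $B$. Constants in probability estimates may depend on $G$, $\alpha$, and $k$, but never on $\beta$. Define
\[
H(T)=m(T)-\alpha e(T),\qquad
\Delta_i(T)=H(T+i)-H(T)=1+d_i-(2+\alpha)d(\{i\},T)\quad(i\notin T).
\]
For disjoint $A$ and $B$,
\begin{equation}\label{e:add}
H(A\cup B)=H(A)+H(B)-(2+\alpha)d(A,B).
\end{equation}
The decreasing function $\sigma(z)=1/(1+e^{\beta z})$ satisfies $\sigma(-z)=1-\sigma(z)$ and
\begin{equation}\label{e:sig}
\tfrac12e^{-\beta[z]_+}\le\sigma(z)\le e^{-\beta[z]_+}.
\end{equation}
One step of the dynamics draws a uniform agent $i$ and a uniform $\xi\in[0,1]$. Agent $i$ then plays $x$ exactly when
\begin{equation}\label{e:upd}
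\xi\le\sigma\big(\Delta_i(T-i)-\one_{i\notin S}\big).
\end{equation}
The right side is nondecreasing in $T$ and nonincreasing in $S$.

We use two standard facts about finite irreducible chains. The \emph{tree theorem} (see \cite{Young}) states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the products of the transition probabilities on the tree. When a transition probability is of order $e^{-\beta r}$, we call $r$ its \emph{resistance}. A state is then strictly stochastically stable exactly when its least total tree resistance is smaller than that of every other state. The \emph{return-time formula} gives
\begin{equation}\label{e:kac}
\frac{1-\pi(\emptyset)}{\pi(\emptyset)}=\sum_{i\in N}P(\emptyset,\{i\})\,\tau_i ,
\end{equation}
where $\tau_i$ is the mean time to reach $\emptyset$ from $\{i\}$. Both facts hold in continuous time, with rates in place of probabilities.

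A \emph{strategy} is a rule for choosing $S(t)$ that may use $\beta$, private randomness, and the entire past, including past values of $(i,\xi)$. Strategies are easier to design than policies, and they are no more powerful.

\begin{lemma}\label{l:mdp}
Suppose that for each large $\beta$ there is a strategy of capability $k$, and that under these strategies
\[
\lim_{\beta\to\infty}\ \liminf_{t\to\infty}\ \frac1t\sum_{u<t}\Pr[T(u)=\emptyset]=1 .
\]
Then $(G,\alpha)$ is susceptible to $\MI(k)$.
\end{lemma}

\begin{proof}
Fix $\beta$. The adversary faces a finite Markov decision process with reward $\one_{T=\emptyset}$, in which every stationary policy is irreducible. By the average-reward optimality equation \cite[Sec.~8.4]{Puterman}, there are a number $g$ and a function $f$ with
\[
g+f(T)=\one_{T=\emptyset}+\max_{|S|=k}\sum_{T'}P^S(T,T')f(T'),
\]
and a policy attaining the maxima has $\pi_\beta(\emptyset)=g$. Taking expectations along any strategy and telescoping shows that its long-run average reward is at most $g$. Hence $g\to1$ as $\beta\to\infty$.

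There are finitely many policies, so one of them has $\pi_\beta(\emptyset)\to1$ along a sequence $\beta\to\infty$. Under that policy, each transition probability is asymptotic to a constant times an exponential in $\beta$. By the tree theorem, $\lim_{\beta\to\infty}\pi_\beta(\emptyset)$ exists, and so it equals $1$.
\end{proof}

When a strategy below names fewer than $k$ agents, the rest are chosen arbitrarily. The next lemma reduces susceptibility to the construction of a potential that needs to be controlled only on a sublevel set.

\begin{lemma}\label{l:cert}
Let $W:2^N\to\mathbb R\cup\{\infty\}$, let $K\in\mathbb R$, and put $\mathcal F=\{T:W(T)\le K\}$. Suppose that:
\begin{enumerate}
\item[(i)] $W(\emptyset)=0$, and $W(T)>0$ for $T\ne\emptyset$;
\item[(ii)] $\mathcal F$ contains a chain from $\emptyset$ to $N$;
\item[(iii)] each $T\in\mathcal F$ has a set $D(T)$ of fewer than $k$ agents such that
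\[
W(T+i)-W(T)\le\Delta_i(T)-\one_{i\notin D(T)}\qquad\text{for all }i\notin T.
\]
\end{enumerate}
Then $(G,\alpha)$ is susceptible to $\MI(k)$.
\end{lemma}

\begin{proof}
The adversary maintains a set $Z\in\mathcal F$, initially $N$. At each step it influences $D(Z)$ and one uniformly random agent $j$. After seeing $(i,\xi)$, it updates $Z$ as follows.
\begin{itemize}
\item If $i\notin Z$ and $\xi\le e^{-\beta[W(Z+i)-W(Z)]_+}$, then $Z$ becomes $Z+i$ when $Z+i\in\mathcal F$. When $Z+i\notin\mathcal F$, it is \emph{reset} to $N$.
\item If $i=j\in Z$, $Z-i\in\mathcal F$, and $\xi>1-\frac12e^{-\beta[W(Z-i)-W(Z)]_+}$, then $Z$ becomes $Z-i$.
\end{itemize}
In all other cases $Z$ is unchanged.

The inclusion $T\subseteq Z$ is preserved. Indeed, for $i\notin Z$, monotonicity and (iii) bound the right side of \eqref{e:upd} by $\sigma(W(Z+i)-W(Z))$. By \eqref{e:sig}, the first rule thus applies whenever $i$ plays $x$. In the second rule, $i$ is influenced, so by (iii) at $Z-i$ it plays $y$ with probability at least
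\[
\sigma(-\Delta_i(Z-i))\ge\sigma(W(Z-i)-W(Z)).
\]
By \eqref{e:sig}, it plays $y$ whenever it is removed from $Z$.

The process $Z$ is an irreducible Markov chain on the family $\mathcal F_0$ of sets reachable from $\emptyset$ by single-agent changes within $\mathcal F$. This family contains $N$ by (ii). Define the \emph{height} of a move from $Z$ as $W(Z)$ plus its resistance. An ordinary move between $Z$ and $Z'$ has height $\max\{W(Z),W(Z')\}\le K$ in both directions, while a reset has height $W(Z+i)>K$. A tree directed toward $R$ has resistance
\[
(\text{sum of its heights})-\sum_{Z\in\mathcal F_0}W(Z)+W(R).
\]
Ordinary moves already connect $\mathcal F_0$. Hence an undirected spanning tree of least total height contains no reset, and it can be directed toward any root. The least resistance of a tree directed toward $R$ is therefore a constant plus $W(R)$. By (i), the stationary probability of $Z=\emptyset$ tends to $1$. Since $T\subseteq Z$, Lemma~\ref{l:mdp} applies.
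\end{proof}

\noindent\emph{Example.} On a ring with $n\ge4$ and $1/n<1-\alpha<1/(n-2)$, let $W(T)$ be $H(T)$ minus the number of components of $T$, and let $K=3$. A proper arc of $t$ agents has $W=2+(1-\alpha)(t-1)<3$, a set with several components has $W\ge4$, and $W(N)=n(1-\alpha)-1\in(0,1)$. Letting $D(T)$ consist of the at most two outside neighbors of $T$ shows that $\ay(G,\MI(3))\ge(n-1)/n$.

\subsection{Stability in the presence of a uniformly random adversary}\label{a:ur}

\noindent\emph{Proof of Theorem~\ref{t:ur}:}
Put $J=1+\alpha/2$ and $\eta=(1-\alpha d)/2$. Let $\zeta_i$ be the number of neighbors that agree with $i$, minus the number that disagree. Under $\UR(k)$, the revising agent is influenced with probability $k/n\in(0,1)$. By \eqref{e:sig} and \eqref{e:upd}, its switching probabilities are within constant factors of
\[
e^{-\beta[J\zeta_i-1/2+\eta]_+}\quad(y\to x),\qquad
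e^{-\beta[J\zeta_i-1/2-\eta]_+}\quad(x\to y).
\]
Let $\nu_\eta$ be the stationary law of the continuous-time chain with these rates. By the tree theorem, $\pi_\beta$ and $\nu_\eta$ agree up to constant factors. We compare $\nu_\eta$ with $\nu_0$, keeping $J$ fixed.

These chains are monotone: enlarging $T$ cannot lower a rate toward $x$ or raise a rate toward $y$. Harris's theorem \cite{Harris} implies that if a finite irreducible monotone continuous-time chain jumps only between comparable states, then decreasing events are nonnegatively correlated under its stationary law. By symmetry, each agent plays $y$ with probability $1/2$ under $\nu_0$. Hence $\nu_0(\emptyset)\ge2^{-n}$.

Suppose $\eta>0$. Since $Jd>1/2$, passing from $0$ to $\eta$ multiplies every rate out of $\emptyset$ by $e^{-\beta\eta}$. By monotone coupling, it does not increase any $\tau_i$. Thus \eqref{e:kac} gives
\[
\frac{1-\nu_\eta(\emptyset)}{\nu_\eta(\emptyset)}\le e^{-\beta\eta}\,\frac{1-\nu_0(\emptyset)}{\nu_0(\emptyset)}\le2^ne^{-\beta\eta}\longrightarrow0 .
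\]
So $\vec y$ is strictly stochastically stable when $\alpha<1/d$. Exchanging $x$ and $y$ changes the sign of $\eta$, so $\vec x$ is strictly stochastically stable when $\alpha>1/d$.

Since $\UR(k)$ is a strategy, Lemma~\ref{l:mdp} gives the lower bound for $\MI(k)$. The upper bound follows from part 1 of Theorem~\ref{t:gen}, proved next, because $\ahi\le n/|E|=2/d$.
\hfill\qed

\subsection{Stability in the presence of a mobile adversary: general graphs}\label{a:gen}

\noindent\emph{Proof of Theorem~\ref{t:gen}, part 1:}
If all agents are always influenced, the chain is reversible with $\pi_\beta(T)\propto e^{-\beta H(T)}$. Then $\emptyset$ is strictly stochastically stable exactly when $\alpha<\ahi$, which settles $k=n$. Writing $\tau_i^*$ for the hitting times of this chain, \eqref{e:kac} reads
\[
\Sigma:=\sum_{T\ne\emptyset}e^{-\beta H(T)}=\frac1n\sum_i\sigma(d_i+1)\tau_i^* .
\]
Under any policy $S$, the coupling \eqref{e:upd} gives $\tau_i\ge\tau_i^*$. Therefore
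\begin{equation}\label{e:odds}
\frac{1-\pi_\beta(\emptyset)}{\pi_\beta(\emptyset)}\ge\frac1n\sum_i\sigma\big(d_i+\one_{i\in S(\emptyset)}\big)\tau_i^*\ge\Sigma ,
\end{equation}
and $\Sigma\ge1$ when $\alpha\ge\ahi$.

If every orbit has more than $k$ agents, then some maximizer of $\sigma(d_i+1)\tau_i^*$ lies outside $S(\emptyset)$. Since $\sigma(d_i)\ge\frac12e^\beta\sigma(d_i+1)$, the middle expression in \eqref{e:odds} is at least $e^\beta\Sigma/(2n)$. When $\alpha\ge\alo$, some nonempty $T$ has $H(T)\le1$, so this is at least $1/(2n)$.
\hfill\qed

\vspace{2mm}
For the lower bounds, we use a function $\ell$ to account for deviations of uninfluenced agents.

\begin{lemma}\label{l:loss}
Let $\alpha<1$. Let $\ell:2^N\to\mathbb R$ be nondecreasing and subadditive with $\ell(\emptyset)=0$, and suppose that $F=H-\ell$ is positive on nonempty sets. Put
\[
D(T)=\{i\notin T:\ \ell(T+i)<\ell(T)+1\}.
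\]
Suppose that $|D(B\cup X)|<k$ for all disjoint $B,X$ with $c(B)\le w$ and $F(X)\le3w$. Then $(G,\alpha)$ is susceptible to $\MI(k)$.
\end{lemma}

\begin{proof}
Fix a chain $\emptyset=B_0\subset\dots\subset B_n=N$ with cuts at most $w$. Apply Lemma~\ref{l:cert} with
\[
\psi(T)=\max_{j:\,B_j\subseteq T}[F(B_j)-3w]_+,\qquad W=F-\psi,\qquad K=3w .
\]
Condition (ii) holds because $W(B_j)\le3w$. The inequality in (iii) holds because $\psi$ and $\ell$ are nondecreasing, and $\ell$ grows by at least $1$ when an agent outside $D(T)$ is added.

If $\psi(T)=0$, then $W(T)=F(T)$, and we set $B=\emptyset$. Otherwise let $B=B_j$ attain the maximum. By \eqref{e:add} and subadditivity,
\[
W(T)=F(T)-F(B)+3w\ge F(T\setminus B)+(1-\alpha)w .
\]
In both cases $W(T)>0$ for $T\ne\emptyset$, and $W(T)\le K$ implies $F(T\setminus B)\le3w$. This gives (i), and it gives $|D(T)|<k$ on $\mathcal F$.
\end{proof}

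\noindent\emph{Proof of Theorem~\ref{t:gen}, part 2:}
Let $\alpha=(1-6/s)\alo$. Then $\alpha<1$, because $\alo\le(n-1)/|E|\le1$. Every nonempty $A$ has $m(A)\ge2$, so
\[
H(A)\ge1+\tfrac6s(m(A)-1)\ge1+\tfrac3s\,m(A).
\]
Define
\[
f(A)=H(A)-\frac{m(A)}s,\qquad g(A)=f(A)-\frac{|A|}s,\qquad \ell(T)=\min_{A\supseteq T}f(A).
\]
The functions $f$ and $g$ are submodular, since $c$ and $-e$ are. On nonempty sets they lie between $1+m/s$ and $m$. The function $\ell$ is nondecreasing and vanishes at $\emptyset$. It is submodular, as one sees from the union and intersection of two minimizers, and hence subadditive. Also $F=H-\ell\ge m/s$.

Let $T=B\cup X$ be as in Lemma~\ref{l:loss}, so that $m(X)\le3ws$. We must bound $|D(T)|$. Both $f$ and $g$ obey \eqref{e:add} with the coefficient $2+\alpha-2/s\in[0,3]$. Thus, for $\varphi\in\{f,g\}$ and $A\supseteq B$,
\begin{equation}\label{e:rel}
\frac{m(A\setminus B)}s-3w\le\varphi(A)-\varphi(B)\le m(A\setminus B).
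\end{equation}
Let $C$ minimize $g$ among the supersets of $T$. From $g(C)\le g(T)$ and \eqref{e:rel},
\begin{equation}\label{e:C}
m(C\setminus B)\le s(3ws+3w)\le4ws^2 .
\end{equation}
Put $C_0=C$, and obtain $C_{t+1}$ from $C_t$ by adding all agents of $D(T)$ adjacent to $C_t$.

We claim that $D(T)\subseteq C_{s-1}$. Given $i\in D(T)$, choose $A\supseteq T+i$ with $f(A)<\ell(T)+1$. Then $A\setminus T\subseteq D(T)$. Since $A\cap C\supseteq T$, we have $f(A)-f(A\cap C)<1$. Submodularity and the choice of $C$ give
\[
g(A)-g(A\cap C)\ge g(A\cup C)-g(C)\ge0 .
\]
Subtracting, we find $|A\setminus C|<s$. The component $Y$ of $A$ containing $i$ meets $T$, since otherwise $f(A)=f(A\setminus Y)+f(Y)\ge\ell(T)+1$. So a path joins $i$ to $C$ whose agents outside $C$ number at most $s-1$ and all lie in $D(T)$. This proves the claim.

Let $u_t=|C_t\setminus B|$. By submodularity, adding an agent of $D(T)$ to a superset of $T$ raises $\ell$ by less than $1$. With \eqref{e:rel} and \eqref{e:C}, this gives
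\[
\ell(C_t)\le f(C)+u_t\le f(B)+4ws^2+u_t .
\]
If $A\supseteq C_t$ attains $\ell(C_t)$, then \eqref{e:rel} yields $m(A\setminus B)\le s(4ws^2+u_t+3w)$. Every agent of $C_{t+1}\setminus B$ belongs to $A\setminus B$, or is adjacent to $A\setminus B$, or is adjacent to $B$. Hence
\[
u_{t+1}\le m(A\setminus B)+w\le su_t+5ws^3 .
\]
As $s\ge7$, it follows that $u_{t+1}+6ws^2\le s(u_t+6ws^2)$. Since $u_0\le4ws^2$, we obtain $|D(T)|\le u_{s-1}<10s^{s+1}w\le k$, and Lemma~\ref{l:loss} applies.
\hfill\qed

\vspace{2mm}
\noindent\emph{Proof of Theorem~\ref{t:gen}, part 3:}
Let $\alpha=(1-2/s)/\rho$. Since $n\ge k>s$, we have $\rho\ge1-1/n>1-1/s$, so $\alpha<1$.

Root a spanning tree and process its nodes from the leaves upward. A node $v$ receives from each child a bundle of fewer than $s$ agents, and it also holds the bundle $\{v\}$. It merges these bundles one at a time, setting the merged set aside as a \emph{class} whenever its size reaches $s$. It passes what remains to its parent. Each class has between $s$ and $2s-2$ agents, and a set $P_0$ of fewer than $s$ agents is left at the root. The edges traveled by the members of a class form a subtree containing that class. These subtrees are edge-disjoint, so a set $T$ splits at most $c(T)$ classes.

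Let $\ell(T)$ be the number of classes that meet $T$. This function is nondecreasing and subadditive, and $\ell(T)\le|T|/s+c(T)$. Therefore
\[
F(T)\ge(1-\alpha\rho-1/s)|T|=|T|/s .
\]
For $B,X$ as in Lemma~\ref{l:loss}, we thus have $|X|\le3ws$. Each agent of $D(B\cup X)$ lies in $P_0$, in a class meeting $X$, or in a class split by $B$. Hence
\[
|D(B\cup X)|\le(s-1)+(2s-2)(3ws+w)<6s^2w\le k ,
\]
and Lemma~\ref{l:loss} applies.
\hfill\qed

\vspace{2mm}
\noindent\emph{Proof of Proposition~\ref{p:star}:}
An optimal ordering places the center in the middle, giving cutwidth $w$, and every tree has $\alo=1$. By Theorem~\ref{t:gen} we may assume $\alpha<2$. A leaf strictly prefers to copy the center, whether or not it is influenced. So under any policy, $\vec x$ and $\vec y$ are the only recurrent states of the zero-resistance dynamics. By \cite{Young}, $\vec y$ is then strictly stochastically stable only if the least resistance of a path from $\vec x$ to $\vec y$ is below that of a path from $\vec y$ to $\vec x$.

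From $\vec y$, switch $\lceil(2w+1)/(2+\alpha)\rceil\le w+1$ leaves in turn. As $k<w$, each can be chosen uninfluenced, at resistance $1$. The center and the other leaves then follow at resistance $0$. On a path from $\vec x$, suppose that $j$ leaves play $y$ when the center first switches. The resistance is at least
\[
\alpha j+[2w(1+\alpha)-1-(2+\alpha)j]_+\ge\frac{\alpha(2w(1+\alpha)-1)}{2+\alpha}.
\]
Susceptibility therefore requires $2w\alpha(1+\alpha)<2w+3+2\alpha$, which gives the claim.
\hfill\qed

\subsection{Stability in the presence of a mobile adversary: vertex-transitive graphs}\label{a:vt}

We first show that in a vertex-transitive graph, every long chain meets a cut as large as the cutwidth. Step 1 of the proof adapts the classical uncrossing argument of Mader and Watkins; see \cite{DM} for an account.

\begin{lemma}\label{l:local}
For every $w\ge2$ there is an integer $M$ with the following property. In a connected vertex-transitive graph of cutwidth $w$, every chain $A_0\subset\dots\subset A_M$ has a member whose cut is at least $w$.
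\end{lemma}

\begin{proof}
Let $\ball(v,r)$ be the ball of radius $r$ about $v$, called an $r$-ball. The degree is at most $w$, so an $r$-ball has at most $w^{r+1}$ agents. Let $\Gamma$ be the automorphism group, and put $\phi(r)=2w^{r+2}+1$. We use two observations.
\begin{itemize}
\item[(a)] A set with cut at most $2w$ and at least $\phi(r)$ agents contains an $r$-ball. Indeed, at most $2w^{r+2}$ agents are within distance $r$ of the outer end of a cut edge.
\item[(b)] For any agents $u,v$, the automorphisms $\gamma$ with $\dist(\gamma v,u)\le1$ generate $\Gamma$. For $u=v$, the generated group contains the stabilizer of $v$, and its orbit of $v$ is closed under taking neighbors. For general $u$, the set is a left translate of the set for $u=v$, which contains the identity.
\end{itemize}
Define
\begin{gather*}
\lambda=\phi(w),\qquad\Lambda=\phi(\lambda+1),\qquad R_0=w,\qquad R_{j+1}=\phi(R_j+1)+\Lambda,\\
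M_0=\phi(R_\lambda+\Lambda),\qquad M=M_0+\lambda .
\end{gather*}
Call a chain \emph{thin} if all its cuts are less than $w$; repeated sets are allowed in the chains that we construct. Suppose that $A_0\subset\dots\subset A_M$ is thin, so that in particular $n\ge M$. We construct a thin chain from $\emptyset$ to $N$, contradicting the definition of $w$.

\emph{Step 1: small cuts around balls.}
Call a set \emph{$r$-large} if both it and its complement contain an $r$-ball, and let $\mu_r$ be the least cut of such a set. By (a), $A_{M_0}$ is $w$-large. Hence $1\le\mu_0\le\dots\le\mu_w<w$, and we can fix $r<w$ with $\mu_r=\mu_{r+1}=:\mu$. If $c(P)\le\mu$, submodularity gives, for every $Z$,
\begin{equation}\label{e:unc}
Z\cup P\text{ is $r$-large}\ \Rightarrow\ c(Z\cap P)\le c(Z),\qquad
Z\cap P\text{ is $r$-large}\ \Rightarrow\ c(Z\cup P)\le c(Z).
\end{equation}

Let $P$ be a smallest $(r+1)$-large set of cut $\mu$. By minimality, $P$ is connected and $|P|\le n/2$. Suppose that $P\supseteq\ball(v,\lambda+1)$ for some $v$. By (b), some $\gamma$ with $\dist(\gamma v,v)\le1$ has $\gamma P\ne P$. The set $P\cap\gamma P$ contains $\ball(v,\lambda)$, so it is $(r+1)$-large and has more than $\lambda$ agents. The complement of $P\cup\gamma P$ has at least as many agents, so $P\cup\gamma P$ is $r$-large by (a). Now \eqref{e:unc} gives $c(P\cap\gamma P)\le\mu$, contradicting minimality. Therefore $|P|<\Lambda$, by (a).

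Given $v$ and $R$, choose for each $u\in\ball(v,R)$ an image of $P$ under $\Gamma$ that contains $\ball(u,r+1)$. Take the union of these images in order of increasing distance of $u$ from $v$. Each image after the first shares the ball $\ball(u,r)$ with the preceding union, so their intersection is $r$-large. By \eqref{e:unc}, the result is a connected set $P(v,R)$ with
\[
c(P(v,R))\le\mu,\qquad\ball(v,R)\subseteq P(v,R)\subseteq\ball(v,R+\Lambda).
\]

\emph{Step 2: a thin chain that expands.}
By (a), $A_{M_0}\setminus A_0$ contains a set $P_1=P(v_1,R_\lambda)$. For $t\le M_0$, the set $A_t\cup P_1\subseteq A_{M_0}$ is $r$-large. By \eqref{e:unc}, the sets $A_t\cap P_1$ form a thin chain from $\emptyset$ to $P_1$. Write this chain as $(C_t)$ with $|C_t|=t$, and note that $|P_1|>R_\lambda\ge\lambda$.

By (a), $C_\lambda$ contains a ball $\ball(v,r)$. It has only $\lambda-1$ agents other than $v$, so it misses $\ball(v,R_{j+1})\setminus\ball(v,R_j)$ for some $j<\lambda$. Put
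\[
R=R_j,\qquad P_2=P(v,\phi(R+1))\subseteq\ball(v,R_{j+1}),\qquad Y_t=C_t\cap P_2,\qquad Y=P_1\cap P_2 .
\]
Since $|P_1|+|P_2|<M_0\le n-\lambda$, the complement of $P_1\cup P_2$ contains an $r$-ball by (a). So each $C_t\cup P_2$ is $r$-large. By \eqref{e:unc}, $(Y_t)$ is a thin chain from $\emptyset$ to $Y$, and $c(Y)\le\mu$.

The connected set $P_1$ contains $v$ and has more than $\phi(R+1)$ agents. At least $\phi(R+1)$ of them therefore lie in $\ball(v,\phi(R+1))\subseteq P_2$. By (a) and the choice of $j$, there is an agent $u$ such that
\begin{equation}\label{e:exp}
\ball(v,r)\subseteq Y_\lambda\subseteq\ball(v,R),\qquad\ball(u,R+1)\subseteq Y .
\end{equation}

\emph{Step 3: repeating the expansion.}
Let $Q\supseteq Y$ be a largest set of cut at most $\mu$ that ends a thin chain from $\emptyset$. Let $\Gamma_0=\{\gamma:\gamma Y_\lambda\subseteq Q\}$, which contains the identity. For $\gamma\in\Gamma_0$ and $t\ge\lambda$, the set $Q\cap\gamma Y_t$ contains an $r$-ball and lies in $\gamma P_1$, so it is $r$-large. Hence $c(Q\cup\gamma Y_t)\le c(Y_t)$ by \eqref{e:unc}. These sets extend the thin chain from $Q$ to $Q\cup\gamma Y$, whose cut is at most $\mu$. By maximality, $\gamma Y\subseteq Q$.

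If $\dist(\delta v,u)\le1$, then $\delta Y_\lambda\subseteq Y$ by \eqref{e:exp}, so $\Gamma_0\delta\subseteq\Gamma_0$. By (b), such $\delta$ generate the finite group $\Gamma$. Thus $\Gamma_0=\Gamma$, and $Q=N$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{t:vt}:}
Regularity gives $\ahi=n/|E|$, and $\alo\le(n-1)/|E|$. The upper bound and the case $k=n$ therefore follow from Theorem~\ref{t:gen}.

For the lower bound, let $d$ be the degree, so that $2\le d\le w$. The graph has no cut vertex, because a leaf of a spanning tree is not one and $G$ is vertex-transitive. So it has no bridge, and every nonempty proper subset has cut at least $2$. We have
\[
H(T)=Jc(T)+h|T|,\qquad J=1+\alpha/2>1,\qquad h=1-\alpha d/2 .
\]
Since $h=1/n$ corresponds to $\alpha=(n-1)/|E|$, it suffices to prove susceptibility whenever $1/n<h<1/(n-1)$.

Take $M$ from Lemma~\ref{l:local}, and set
\[
R=wM+1,\qquad K=Jw,\qquad k_0(w)=2w^{R+2}+1 .
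\]
Let $D(T)$ be the set of agents outside $T$ within distance $R$ of $T$, with $D(\emptyset)=\emptyset$. In a chain $\emptyset=T_0\subset\dots\subset T_t$, call the agent added to $T_u$ a \emph{seed} if it is not in $D(T_u)$. The \emph{level} at time $u$ is $H(T_u)$ minus the number of seeds in $T_u$. The chain is \emph{admissible} if its levels at all times $u<t$ are at most $K$. Let $W(T)$ be the least final level of an admissible chain ending at $T$, or $\infty$ if there is none.

We verify the conditions of Lemma~\ref{l:cert}. The inequality in (iii) follows by extending an optimal chain by one agent. Along a chain from $\emptyset$ to $N$ with cuts at most $w$, each nonempty proper set has level at most $Jw+h(n-1)-1<K$, and $N$ has level at most $hn-1<K$. This gives (ii). It remains to prove that
\begin{equation}\label{e:claim}
T\ne\emptyset\text{ and }W(T)\le K\quad\Longrightarrow\quad W(T)>0\text{ and }c(T)\le2w ,
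\end{equation}
since then (i) holds and $|D(T)|\le c(T)w^{R+1}<k_0(w)$ on $\mathcal F$.

Take a chain $T_0\subset\dots\subset T_t=T$ attaining $W(T)$. All its levels are at most $K$. If it has one seed, then $W(T)=Jc(T)+h|T|-1$. In this case \eqref{e:claim} holds, because either $c(T)\ge2$, or $T=N$ and $hn>1$.

Otherwise, suppose that the second seed arrives at time $t_1$. Put $t_2=\min\{t,t_1+wM\}$ and $A=T_{t_1-1}$, and let $v_2,\dots,v_p$ be the seeds arriving at times $t_1,\dots,t_2$. The sets $A,\{v_2\},\dots,\{v_p\}$ are at pairwise distance greater than $R$, while $|T_{t_2}\setminus A|\le R$. So no path in $T_{t_2}$ joins two of them. For $a\ge2$ let $Y_a$ be the component of $T_{t_2}$ containing $v_a$, and let $Y_1\supseteq A$ be the rest of $T_{t_2}$.

No edges join these $p$ groups, and each contains exactly one seed. Hence the level at any time $u\in[t_1,t_2]$ exceeds
\begin{equation}\label{e:groups}
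\sum_{a:\ T_u\cap Y_a\ne\emptyset}\big(Jc(T_u\cap Y_a)-1\big).
\end{equation}
This sum has at least two terms, and each is at least $Jc(T_u\cap Y_a)/2\ge J$. At $u=t_2$, we conclude that the level is positive, that $p<w$, and that $c(T_{t_2})\le2w$.

If $t_2=t_1+wM$, then some group gains at least $M$ agents between times $t_1$ and $t_2$. By Lemma~\ref{l:local}, one term of \eqref{e:groups} is at least $Jw-1$ at some time $u$. The level then exceeds $Jw-1+J>K$, a contradiction. So $t_2=t$, which proves \eqref{e:claim}.
\hfill\qed

\subsection{Stability in the presence of a mobile adversary: square tori}\label{a:torus}

\noindent\emph{Proof of Theorem~\ref{t:torus}:}
The upper bound follows from Theorem~\ref{t:gen}. For the lower bound, let $\alpha=1/2-20/L$, and put
\[
p=2-\alpha,\qquad q=1+3\alpha,\qquad h=1-2\alpha=40/L .
\]
By \eqref{e:sig} and \eqref{e:upd}, a revising agent behaves as follows.
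\begin{itemize}
\item For $j\in\{0,1\}$, an agent with at most $j$ neighbors playing $x$ chooses $x$ with probability at most $e^{-\beta(2-j)p}$.
\item An influenced agent with at most two neighbors playing $x$ chooses $x$ with probability at most $e^{-\beta h}$.
\item An influenced agent chooses $y$ with probability at least $\frac12e^{-5\beta}$. This improves to $\frac12e^{-\beta q}$ if it has a neighbor playing $y$, and to $\frac12$ if it has two.
\end{itemize}
We construct a strategy for Lemma~\ref{l:mdp}. It always influences one uniformly random agent. So at every step, any prescribed agent both revises and is influenced with probability at least $1/n^2$.

\emph{Step 1: rectangles.}
We use the rectangle-merging method of bootstrap percolation \cite{AL}. A \emph{rectangle} is a product of two nonempty arcs of $\mathbb Z_L$, neither of length $L-1$. Its \emph{weight} is the sum of the two lengths, where a full side counts as $L-1$. Two arcs at distance $a\ge0$ lie in an arc whose length is at most the sum of their lengths plus $a-1$. So two rectangles at distance $a$ lie in a rectangle whose weight is at most the sum of their weights plus $a-2$.

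Let $\Omega(A)$ be the least total weight of a cover of $A$ by rectangles. For each $A$, fix an optimal cover with the fewest rectangles. These rectangles are at pairwise distance at least $3$, and a rectangle that contains two neighbors of an agent contains that agent. Hence, if $i$ has $j$ neighbors in $A$,
\begin{equation}\label{e:Om}
\Omega(A+i)\le\Omega(A)+[2-j]_+ .
\end{equation}

A \emph{band} consists of $a$ consecutive full rows or $a$ consecutive full columns, with $1\le a\le L-20$. Its weight is $\omega=L-1+a$. A \emph{base} is a band, or $\emptyset$, or $N$, where we set $\omega(\emptyset)=0$ and $\omega(N)=2L-20$.

If $\Omega(A)\ge2L-20$, define $\mathrm{base}(A)=N$. Otherwise the fixed cover has at most one rectangle with a full side, and that rectangle is a band. Let $\mathrm{base}(A)$ be this band, or $\emptyset$ if there is none. In all cases $\omega(\mathrm{base}(A))\le\Omega(A)$.

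\emph{Step 2: the strategy.}
Time is divided into epochs. Each epoch starts with a base $B\supseteq T$, and the first base is $N$. Let $A$ be the union of $B$ and all states visited so far in the epoch. The epoch accumulates a charge $\kappa$, starting from $0$, and it is \emph{guarded} while $B$ is a band and $\kappa<5p$. When an agent with $j$ neighbors in $A$ joins $A$, we add $(2-j)p$ to $\kappa$ if $j\le1$, we add $h$ if $j=2$ and the epoch is guarded, and we add nothing otherwise.

While the epoch is guarded, the adversary also influences every agent outside $A$ that has at least two neighbors in $A$. The epoch ends at the first of the following events, with priority to (E1).
\begin{itemize}
\item[(E1)] After at least one step, $T$ lies in a base of smaller weight than $B$. Such a base is the next one.
\item[(E2)] After at least $n$ steps, $T\subseteq B^+$, where $B^+=B$ if the epoch is guarded and $B^+=\mathrm{base}(A)$ otherwise. The next base is $B^+$.
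\end{itemize}

\emph{Step 3: capability $9$ suffices.}
By symmetry, let $B$ be a band of rows. We show by induction that, while the epoch is guarded, $A\setminus B$ has at most $L/4+8$ agents and meets at most four rows.

After one more addition, $A\setminus B$ has fewer than $L$ agents and meets at most five rows. So two consecutive rows outside $B$ avoid $A$. In each column, mark the two cut edges of $A$ that bound the run of agents outside $A$ passing through these rows. This marks $2L$ edges.

An addition with $j$ neighbors in $A$ changes $c(A)$ by $4-2j$, and $\kappa<5p$ forces $\sum[2-j]_+\le4$. Thus $2L\le c(A)\le2L+8$, and at most eight cut edges are unmarked. Each row meeting $A\setminus B$ contains two of them, so there are at most four such rows. Moreover, at most four additions have $j\le1$, at most four have $j\ge3$, and fewer than $5p/h\le L/4$ have $j=2$. This completes the induction.

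An agent outside $A$ is incident to at most one marked edge. If it has two neighbors in $A$, it is therefore the outer end of an unmarked cut edge. There are at most eight such agents, so with the random agent the strategy names at most nine.

\emph{Step 4: estimates for one epoch.}
At any time, $T\subseteq B^+$ can be achieved by at most $n$ revisions to $y$, each by an agent with two neighbors playing $y$. In a guarded epoch, some row avoids $A$ and some column avoids $A\setminus B$. We clear the complement of $B$ row by row, moving away from that row and starting each row at that column. In an unguarded epoch with $B^+\ne N$, each remaining rectangle of the cover is surrounded by agents playing $y$, and we clear it row by row from a corner.

These revisions leave $A$ unchanged, and their probability is bounded below independently of $\beta$. So, given any history, the expected remaining length of the epoch is $O(1)$.

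It follows that a given agent is the next to join $A$ with probability $O(e^{-\beta z})$, where $z$ is the charge it would incur. There are finitely many ordered lists of additions, and a list determines its charges. Summing over these lists gives
\begin{equation}\label{e:charge}
\Pr[\kappa\text{ reaches }z\text{ during the epoch}]=O(e^{-\beta z}).
\end{equation}

Let $B'$ be the next base, and let $j\ge1$. For $B\ne N$, \eqref{e:Om} gives $\Omega(A)\le\omega(B)+\kappa/p$, and a guarded epoch cannot end in a base of larger weight. By \eqref{e:charge},
\begin{equation}\label{e:up}
\Pr[\omega(B')=\omega(B)+j]=
\begin{cases}
O(e^{-\beta pj})&\text{if }B=\emptyset,\\
O(e^{-\beta p\max\{5,j\}})&\text{if $B$ is a band.}
\end{cases}
\end{equation}

In the other direction, an outer line of a band can be cleared at resistance $q$, because only its first agent may lack two neighbors playing $y$. From $B=N$, one row can be cleared at resistance $5+q(L-2)$, and $19$ further rows at resistance $q$ each. The total is less than $qL+48$. These sequences take fewer than $n$ steps and trigger (E1). So, for some constant $c_0>0$,
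\begin{equation}\label{e:down}
\Pr[\omega(B')<\omega(B)]\ge
\begin{cases}
c_0e^{-\beta q}&\text{if $B$ is a band,}\\
c_0e^{-\beta(qL+48)}&\text{if }B=N.
\end{cases}
\end{equation}
All these estimates hold conditionally on the history before the epoch.

\emph{Step 5: drift.}
Put $b=p-q/5-1/L\in(0,2)$. Define $V(\emptyset)=0$ and, for every other base,
\[
V(B)=\exp\big(\beta[\,pL-1+b(\omega(B)-L)\,]\big).
\]
If $B=\emptyset$, then \eqref{e:up} and $b\le p$ give $\mathbb E V(B')=O(e^{-\beta})$.

If $B$ is a band, we use $p\max\{5,j\}\ge q+(p-q/5)j$. For large $\beta$, \eqref{e:up} and \eqref{e:down} give
\[
\mathbb E V(B')-V(B)\le V(B)e^{-\beta q}\big(O(e^{-\beta/L})-c_0/2\big)\le-1 .
\]

If $B=N$, the weight cannot increase. Since $(2p-6q/5)L=14hL/5=112$, we have
\[
pL-1+b(L-20)-(qL+48)=62-20b>0 .
\]
By \eqref{e:down}, the drift is again at most $-1$ for large $\beta$.

Summing the drifts shows that, in expectation, at most $V(N)+O(e^{-\beta})t$ of the first $t$ epochs have a nonempty base. Each of them has expected length $O(1)$. An epoch with base $\emptyset$ leaves the state $\emptyset$ with probability $O(e^{-\beta})$, so it spends expected time $O(e^{-\beta})$ elsewhere. The first $t$ epochs cover the first $t$ steps. Hence the long-run fraction of time with $T\ne\emptyset$ is $O(e^{-\beta})$, and Lemma~\ref{l:mdp} completes the proof.
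\hfill\qed

\end{document}
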